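# The Exact Worst Case of the Best Cost Vector in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how much can be guaranteed by choosing the nonnegative cost vector of the approximate linear program. Fix a discount factor α > 1/2 and any linear architecture on a finite state space that contains the constants, other than the constants alone or the whole space. We prove that, with the best cost vector, the worst-case loss of the greedy policy is exactly 2α/(1−α)² times the sup-norm approximation error. The constant does not depend on the features. Among these architectures, only state aggregation admits a finite constant valid for all positive cost vectors. We also find the exact worst-case price of using extreme points when α ≥ 4/5, and the worst-case loss of the best partition into a given number of cells within a factor of five.**

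## I. Introduction

Approximate linear programming (ALP) fits a linear combination of features to the optimal cost-to-go of a Markov decision process (MDP). It does so by maximizing a weighted sum of values subject to the Bellman inequalities [1], [2]. De Farias and Weber [3] showed that some choice of the weights, or cost vector, gives a policy with loss at most $2\varepsilon/(1-\alpha)^2$. Here $\alpha$ is the discount factor and $\varepsilon$ is the sup-norm error of an architecture containing the constants. For features defined on a partition, they showed that every positive cost vector gives this guarantee. They contrasted it with the bound of order $\varepsilon/(1-\alpha)$ that Van Roy [4] obtained for another method. They proposed, as future work, to strengthen their bound and to generalize the partition result.

A single bad example would leave open the hope that well-behaved features, such as polynomials or splines, do better. In this paper, we show that they do not. For $\alpha>1/2$ and **every** architecture strictly between the constants and the whole space, we construct an MDP on which **every** nonnegative cost vector loses nearly $2\alpha\varepsilon/(1-\alpha)^2$. We also prove the matching upper bound. Under the same assumptions, the guarantee for arbitrary positive cost vectors extends to no architecture beyond state aggregation, whatever constant is allowed.

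We then quantify two remarks made in [3]. The first is that the good solution need not be an extreme point. With $d$ features and $\alpha\ge4/5$, we show that insisting on an extreme point that is optimal for a positive cost vector multiplies the worst case over architectures by exactly $d-1$. The second is that long horizons call for more features. We show that even with the best partition, ALP can need on the order of $1/(1-\alpha)$ times as many cells as direct rounding of the optimal cost-to-go.

## II. ALP and its guarantees

### A. The approximate linear program

Consider an MDP with $n$ states forming a set $S$, finite action sets, real costs $g_a(x)$ and transition probabilities $P_a(x,y)$. Let $0<\alpha<1$ and put
$$H=\frac1{1-\alpha},\qquad T_aJ=g_a+\alpha P_aJ,\qquad TJ=\min_aT_aJ .$$
The optimal cost-to-go $J^*$ is the unique fixed point of $T$, and $J_u$ is the cost-to-go of a policy $u$. A policy is *greedy* for $J$ if $T_uJ=TJ$. Its *loss* is $\|J_u-J^*\|_\infty$.

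We write $\mathbf 1$ for the constant function one, and $\mathbf 1_z$ for both the indicator of state $z$ and the point mass at $z$. For a distribution $\nu\in\Delta(S)$, let $\|J\|_{1,\nu}=\sum_x\nu(x)|J(x)|$. Let $\operatorname{sp}(J)=\max J-\min J$.

An *architecture* is the span $V$ of the columns of a feature matrix $\Phi$, whose row $\Phi(x)$ is the feature vector of state $x$. **We assume throughout that $\mathbf 1\in V$.** Put
$$d=\dim V,\qquad \varepsilon=\min_{J\in V}\|J^*-J\|_\infty .$$
The ALP with cost vector $c\in\Delta(S)$ is
$$\max\ c^TJ\quad\text{subject to}\quad J\in R:=\{J\in V:TJ\ge J\}. \tag{1}$$
The polyhedron $R$ contains all sufficiently negative constants, and every $J\in R$ satisfies $J\le J^*$. Hence the set $\operatorname{Sol}(c)$ of optimal solutions is nonempty.

*Definition 1 (proper architecture, aggregation):* An architecture is *proper* if $1<d<n$. It is an *aggregation* if it consists of all functions that are constant on the cells of some partition of $S$.

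Since $\mathbf 1\in V$, the partition features of [3] are exactly the aggregations in our setting.

### B. Known bounds and earlier work

We state the known results for the constant Lyapunov function.

*Theorem 1 (de Farias and Van Roy [2]):* Every $J\in\operatorname{Sol}(c)$ satisfies $\|J^*-J\|_{1,c}\le2\varepsilon H$.

*Theorem 2 (Theorem 4 and Propositions 4 and 5 in [3]):* For every distribution $\nu$ there are a cost vector $c$, a solution $J\in\operatorname{Sol}(c)$ and a greedy policy $u$ with $\|J_u-J^*\|_{1,\nu}\le2\varepsilon H^2$. If $V$ is an aggregation, all $c>0$ give the same solution, and the bound holds in the sup norm.

Losses quadratic in $H$ are known for approximate value iteration [4], [5] and approximate policy iteration [6]. In those examples the partition is designed together with the MDP. For ALP, Petrik and Zilberstein [7] traced large errors to *virtual loops*, which the features create although the dynamics contain no such loop. Our constructions use this mechanism. They also use the costly self-loop from the standard tightness example for greedy policies [11].

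Recent work selects cost vectors through guiding constraints [9] or through dual solutions [10]. Minimizing the Bellman residual over $R$, in place of (1), gives a loss of order $\varepsilon H$, but is NP-hard [8]. We know of no earlier lower bound that holds for all cost vectors on an arbitrary prescribed architecture.

## III. Lower bounds for approximate LP

### A. The best cost vector

We allow the cost vector, the solution and the greedy policy to be chosen with full knowledge of the MDP.

*Definition 2 (constant of an architecture):* Let
$$K(V,\alpha)=\sup\ \inf\ \frac{\|J_u-J^*\|_\infty}{\varepsilon}.$$
The supremum is over MDPs on $S$ with discount factor $\alpha$ and $\varepsilon>0$. The infimum is over $c\in\Delta(S)$, $J\in\operatorname{Sol}(c)$ and policies $u$ greedy for $J$.

An upper bound can be obtained without a fixed point theorem, and for all initial states at once.

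*Proposition 1:* For every architecture and every MDP there are $c>0$ and $J\in\operatorname{Sol}(c)$ such that every greedy policy has loss at most $2\alpha\varepsilon H^2$.

Our main result is that no proper architecture does better when $\alpha>1/2$.

*Theorem 3 (lower bound for every proper architecture):* Let $\alpha>1/2$, let $V$ be proper, and let $0<\gamma<1$. There are an MDP on $S$, with at most two actions per state and $\varepsilon>0$, and a distribution $\nu$ with the following property. For every $c\in\Delta(S)$ and every $J\in\operatorname{Sol}(c)$, the greedy policy $u$ is unique, and
$$\|J^*-J\|_{1,\nu}\ge(1-\gamma)\,2\varepsilon H,\qquad 
\|J_u-J^*\|_{1,\nu}\ge(1-\gamma)\,2\alpha\varepsilon H^2. \tag{2}$$
The same holds for convex combinations of solutions obtained from different cost vectors. Consequently,
$$K(V,\alpha)=\frac{2\alpha}{(1-\alpha)^2}.$$

The first inequality, with $c=\nu$, shows that Theorem 1 is also sharp on each of these architectures.

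The proof uses only that no feasible function exceeds $J$ strictly in every state. It therefore still applies if lower bounds on $J$ are added to (1), as in [9].

The example can be normalized to have costs in $[0,1]$ and $\varepsilon=(1-\alpha)/2$. Its loss is then at least $(1-\gamma)\alpha H$, while no policy can lose more than $H$. Adding $G-\alpha P_aG$ to the costs, for $G\in V$, translates $J^*$ and $R$ by $G$ and preserves all losses, as in [13]. Thus the best approximation to $J^*$ may be any prescribed element of $V$.

The exploration used in [3] does not remove the quadratic loss. Recall that the *$\delta$-greedy* policy takes action $a$ in state $x$ with probability proportional to $\exp(-(T_aJ)(x)/\delta)$.

*Proposition 2 (lower bound with exploration):* Under the assumptions of Theorem 3, let $m\ge2$. There are an MDP on $S$, with at most $m$ actions per state and $\varepsilon>0$, and a distribution $\nu$ with the following property. For every convex combination of ALP solutions and every $\delta>0$, the $\delta$-greedy policy $u$ satisfies
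$$\|J_u-J^*\|_{1,\nu}\ge(1-\gamma)(1-1/m)\,2\alpha\varepsilon H^2 .$$

The assumptions of Theorem 3 are needed. If $d=n$ the ALP is exact for $c>0$, and if $d=1$ the loss is at most $2\alpha\varepsilon H$ by Lemma 1 below. The threshold $1/2$ cannot be lowered either.

*Proposition 3:* If $\alpha<1/2$ and $V$ consists of the affine functions on $\{1,2,3\}$, then
$$K(V,\alpha)\le\frac{4\alpha}{(1-\alpha)(2-\alpha)}<\frac{2\alpha}{(1-\alpha)^2}.$$

### B. Arbitrary cost vectors

Proper architectures all have the same worst case under the best cost vector. They differ sharply when the cost vector is arbitrary.

*Theorem 4 (characterization of aggregations):*

(a) If $V$ is an aggregation, then for every MDP and every $c>0$, each policy greedy for the solution has loss at most $2\alpha\varepsilon H^2$.

(b) Suppose $V$ is not an aggregation and $\alpha>1/2$. For every $L$ there are an MDP on $S$, with at most two actions per state and $\varepsilon>0$, and a cost vector $c>0$ such that every policy greedy for any $J\in\operatorname{Sol}(c)$ has loss at least $L\varepsilon$.

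Part (a) is the result of [3] with an extra factor $\alpha$. Part (b) excludes even an approximate extension of it to other architectures containing the constants.

### C. Extreme points

Call $J$ a *basic solution* if it is an extreme point of $R$ and belongs to $\operatorname{Sol}(c)$ for some $c>0$. The smoothing in [3] averages extreme points. The next result determines how many basic solutions must be averaged.

*Theorem 5 (price of extreme points):* Let $\alpha\ge4/5$ and $1\le N\le d-1$.

(a) For every architecture of dimension $d$ and every MDP, there is a convex combination of at most $N$ basic solutions whose greedy policies all have loss at most
$$\frac{d-1}{N}\,2\alpha\varepsilon H^2 . \tag{3}$$

(b) For every $0<\gamma<1$ there are an architecture of dimension $d$ and an MDP with $\varepsilon>0$ for which every policy greedy for any such combination has loss at least $1-\gamma$ times (3). When $N=1$, this loss can be forced from one fixed initial state.

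### D. Choosing the partition

In Theorem 3 the MDP is chosen after the features. For aggregations, we can reverse the order.

*Theorem 6 (loss of the best partition):* Let $0<\alpha<1$ and $k\ge2$, and put
$$B=\alpha H\operatorname{sp}(J^*)\min\{1,H/k\}.$$

(a) Every MDP has a partition into at most $k$ cells for which ALP, with any $c>0$ and any greedy policy, has loss at most $B$.

(b) There is a deterministic MDP with $k+1$ states and $B>0$ on which every partition into at most $k$ cells, every $c>0$ and every greedy policy give loss at least $B/5$.

In comparison, rounding $J^*$ to $k$ levels gives a greedy policy with loss at most $\alpha H\operatorname{sp}(J^*)/k$, by Lemma 1. To match this guarantee for large $k$, ALP needs on the order of $Hk$ cells. With at most $H$ cells, its worst case is within a constant factor of the guarantee for a single cell.

## IV. A numerical example

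The following instance of Theorem 3 uses quadratic features and $\alpha=0.995$, as do the experiments in [3]. Its figures come from the formulas of Section V.

Let $S=\{0,\dots,100\}$, with features $1,x,x^2$. The distributions
$$0.9\cdot\mathbf 1_{10}+0.1\cdot\mathbf 1_{90}\qquad\text{and}\qquad0.64\cdot\mathbf 1_0+0.36\cdot\mathbf 1_{50}$$
both have mean 18 and second moment 900, so the features cannot distinguish them.

Put $w(x)=0.001+0.999\,x(100-x)/2500$. From state $x$ the process jumps to 0 or to 50, with probabilities that make the expected next value of $w$ equal to $\min\{1,w(x)/\alpha\}$. The jump costs $-1+200(w(x)-\alpha)^+$ when $x\ne0$, and $198.6$ when $x=0$. In particular, state 50 is absorbing and free. State 0 has a second action, which moves to 50 at no cost.

The second action is optimal, $J^*$ takes values in $[-1,0]$, and $\varepsilon=1/2$. The cost $-1$ of states 10 and 90 can be incurred only once. The ALP, however, behaves as if it recurred at every step, and it makes state 0 look very cheap. For every cost vector, the greedy policy rejects the free action and loses about $39{,}680$ from state 0. The bound of Proposition 1 is $39{,}800$.

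## V. Proofs of the results in Sections III-A and III-B

We begin with two standard facts. The first is the usual bound for greedy policies [11]. The second is a familiar property of efficient points in linear programming [12].

*Lemma 1:* A policy greedy for $J$ has loss at most $\alpha H\operatorname{sp}(J^*-J)$. If $J\in R$, its loss is also at most $H\|TJ-J\|_\infty$.

*Proof:* Let $E=J^*-J$ and let $u^*$ be optimal. From $T_uJ\le T_{u^*}J$ we get
$$T_uJ^*-J^*\le\alpha(P_u-P_{u^*})E\le\alpha\operatorname{sp}(E)\mathbf 1 .$$
For every $G$ we have $J_u-G=(I-\alpha P_u)^{-1}(T_uG-G)$. Taking $G=J^*$ gives the first claim. Taking $G=J\le J^*$ gives the second. ■

*Lemma 2:* For every $J'\in R$ there are $c>0$ and $J\in\operatorname{Sol}(c)$ with $J\ge J'$.

*Proof:* Let $J$ maximize $\mathbf 1^TJ$ over $R$ subject to $J\ge J'$. Let $\lambda\ge0$ be optimal multipliers for the added constraints. Then $J$ maximizes $(\mathbf 1+\lambda)^TJ$ over $R$. ■

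*Proof of Proposition 1:* As in [2], subtract $(1+\alpha)\varepsilon H\mathbf 1$ from a best approximation to $J^*$. The result $\underline J\in V$ satisfies
$$2\alpha\varepsilon H\mathbf 1\le J^*-\underline J\le2\varepsilon H\mathbf 1. \tag{4}$$
Hence $T\underline J\ge J^*-2\alpha\varepsilon H\mathbf 1\ge\underline J$. Lemma 2 gives a solution $J$, for some $c>0$, with $\underline J\le J\le J^*$. Now apply Lemma 1. ■

The lower bounds rest on a geometric property shared by all proper architectures. For distributions $p$ and $q$, write $p\equiv q$ if $p^TJ=q^TJ$ for every $J\in V$.

*Lemma 3:* Suppose that some function in $V$ has its unique maximum at $z$, and that $\mathbf 1_z\notin V$. Then there are $f\in V$, $\tau\in(0,1)$ and distributions $p,q$ such that:

- $f(z)=1$, and $0\le f\le\tau$ at all other states;
- $f=\tau$ on the support of $p$, and $f=0$ on the support of $q$;
- $p\equiv\tau\mathbf 1_z+(1-\tau)q$.

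*Proof:* Consider the linear program
$$\min\{t:\ f\in V,\ f(z)=1,\ 0\le f(y)\le t\text{ for all }y\ne z\},$$
and let $(f,\tau)$ be optimal. Rescaling a function with unique maximum at $z$ shows that $\tau<1$. Since $\mathbf 1_z\notin V$, we have $\tau>0$.

Let $p\ge0$, $\lambda\ge0$ and $\sigma$ be optimal multipliers for the upper bounds, the lower bounds and the equality. They satisfy $\sum_yp(y)=1$ and
$$p^TJ=\sigma J(z)+\lambda^TJ\qquad\text{for all }J\in V .$$
By complementary slackness, $f=\tau$ where $p>0$ and $f=0$ where $\lambda>0$. Taking $J=f$ gives $\sigma=\tau$. Taking $J=\mathbf 1$ gives $\sum_y\lambda(y)=1-\tau$. Put $q=\lambda/(1-\tau)$. ■

*Lemma 4 (three levels):* Let $V$ be proper. There are $f\in V$ with $0\le f\le1$, a number $\theta\in[0,1/2]$, and distributions $\nu,p,\zeta$ with pairwise disjoint supports, such that $f$ equals $0$, $\theta$ and $1$ on these supports respectively, and
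$$p\equiv(1-\theta)\nu+\theta\zeta. \tag{5}$$
Moreover, at least one of the following holds:

(A) $\zeta=\mathbf 1_z$ for a state $z$, and $f\le1/2$ at all other states;

(B) $\nu$ is a point mass.

*Proof:* Choose a state $z$ such that $\Phi(z)$ is a vertex of the convex hull of the feature vectors. Some $f_0\in V$ is maximized exactly at the states with feature vector $\Phi(z)$. It is not constant, because $d>1$.

Suppose another state $z'$ has $\Phi(z')=\Phi(z)$. Rescale $-f_0$ affinely to a function $f$ with minimum 0 and maximum 1. Take $\theta=0$, $\nu=\mathbf 1_z$ and $p=\mathbf 1_{z'}$, and let $\zeta$ be a point mass at a maximizer of $f$. Then (B) holds.

Suppose next that $\mathbf 1_z\in V$. Since $d<n$, some nonzero vector is orthogonal to $V$. It vanishes at $z$ and its entries sum to zero. Let $p$ and $\nu$ be its normalized positive and negative parts, and take $\theta=0$ and $f=\zeta=\mathbf 1_z$. Then (A) holds.

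In the remaining case Lemma 3 applies. If $\tau\le1/2$, take $\theta=\tau$, $\nu=q$ and $\zeta=\mathbf 1_z$, which gives (A). If $\tau>1/2$, replace $f$ by $\mathbf 1-f$ and take $\theta=1-\tau$, $\nu=\mathbf 1_z$ and $\zeta=q$, which gives (B). ■

*Proof of Theorem 3:* Take the objects of Lemma 4, and let $X$ and $Z$ be the supports of $\nu$ and $\zeta$. Fix $0<\eta<\min\{2\alpha-1,\alpha/2\}$ and put
$$w=\eta\mathbf 1+(1-\eta)f\in V .$$
This function is strictly positive, and $w\le\alpha$ wherever $f\le1/2$. For $s\in[\eta,1]$ define the distribution
$$Q_s=\frac{1-s}{1-\eta}\,\nu+\frac{s-\eta}{1-\eta}\,\zeta,$$
which satisfies $Q_s^Tw=s$. On the support of $p$, the function $w$ has a constant value $w_p\le\alpha$. Equation (5) says that $p\equiv Q_{w_p}$.

*Step 1: the MDP.* Every state $y$ has an action *continue*, which draws the next state from $Q_{s(y)}$, where $s(y)=\min\{1,w(y)/\alpha\}$. Its cost is
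$$g(y)=-1+H(w(y)-\alpha)^+\quad\text{if }y\notin X,\qquad\quad A=H(\alpha-2\eta)\quad\text{if }y\in X .$$
States in $X$ also have an action *exit*, which costs nothing and draws the next state from $\zeta$.

Every transition ends in $X\cup Z$, and $g=0$ on $Z$. The function equal to $0$ on $X$ and to $g$ elsewhere therefore satisfies Bellman's equation, so it is $J^*$. Its values lie in $[-1,0]$, whence $\varepsilon\le1/2$. Also $p^TJ^*=-1$ and $Q_{w_p}^TJ^*=0$, although $p\equiv Q_{w_p}$. Hence $\varepsilon=1/2$.

*Step 2: a feasible function.* Let $J_0=H(w-\mathbf 1)$. At every state,
$$J_0(y)-\alpha Q_{s(y)}^TJ_0=-1+H\big(w(y)-\alpha s(y)\big)=-1+H(w(y)-\alpha)^+ .$$
So all constraints outside $X$ are tight at $J_0$. On $X$, the continue constraint holds because $-1\le A$. The exit constraint holds because $J_0\le0=\alpha\zeta^TJ_0$. Thus $J_0\in R$.

*Step 3: two inequalities valid on $R$.* For $J\in R$, put $D=J_0-J$ and $\ell(s)=Q_s^TD$. Extend $\ell$ to an affine function on the real line. By Step 2, the constraints outside $X$ read
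$$D(y)\ge\alpha\,\ell(s(y)),\qquad y\notin X. \tag{6}$$
Averaging (6) under $\zeta$ gives $\ell(1)\ge\alpha\ell(1)$. Averaging it under $p$, and using $D\in V$, gives $\ell(w_p)\ge\alpha\ell(w_p/\alpha)$. Since $\ell$ is affine, $\ell(w_p)=\alpha\ell(w_p/\alpha)+(1-\alpha)\ell(0)$. We conclude that
$$\ell(0)\ge0,\qquad\ell(1)\ge0. \tag{7}$$

*Step 4: every solution has $\ell(1)=0$.* Suppose $\ell(1)>0$. We exhibit a feasible function that is strictly larger than $J$ in every state, so that $J$ is optimal for no $c\in\Delta(S)$.

In case (A), take $J+tw$ for small $t>0$. At a state $y\ne z$ we have $w(y)\le\alpha$, so $w(y)=\alpha Q_{s(y)}^Tw$ and the slack of the continue constraint is unchanged. The exit constraints gain slack, because $w=\eta<\alpha=\alpha\zeta^Tw$ on $X$. The only constraint at $z$ is $J(z)\le0$, and it is slack because $J(z)=-\ell(1)$. So $J+tw\in R$.

In case (B), take $J_0$. By (7), $\ell$ is positive on $(0,1]$. Then (6) gives $D>0$ outside $X$. At the single state of $X$ we have $D=\ell(\eta)>0$.

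*Step 5: the loss.* Every solution satisfies $\ell(1)=0$ and $\ell\ge0$ on $[0,1]$, that is,
$$\zeta^TJ=0,\qquad Q_s^TJ\le H(s-1)\quad\text{for }s\in[\eta,1]. \tag{8}$$
These conditions pass to convex combinations. Taking $s=\eta$ gives $\|J^*-J\|_{1,\nu}\ge(1-\eta)H$.

At a state of $X$, the value of $T_aJ$ is $0$ for exit. For continue, (8) with $s=\eta/\alpha$ bounds it by $A-H(\alpha-\eta)<0$. So the unique greedy policy $u$ always continues. Its cost-to-go is zero on $Z$ and equals a constant $C$ on $X$, where
$$C=A+\frac{\alpha-\eta}{1-\eta}\,C,\qquad\text{so}\qquad C=(1-\eta)(\alpha-2\eta)H^2 .$$
Since $J^*=0$ on $X$ and $2\varepsilon=1$, both inequalities in (2) hold for small $\eta$. Together with Proposition 1, this determines $K(V,\alpha)$. ■

The normalization mentioned in Section III-A replaces each cost $g$ by $(g+1)/H$.

*Proof of Proposition 2:* Modify the preceding MDP as follows. Every state of $X\cup Z$ now has one free action leading to $\zeta$, and $m-1$ copies of a costly action leading to $Q_{\eta/\alpha}$ at cost $A_0=H(\alpha-\eta)$. Other states are unchanged. The function $J^*$ is the same as before. The function $J_0$ remains feasible, with the new constraints on $Z$ tight, so (6) and (7) still hold.

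We claim that every solution has $\ell(1)\le\ell(\eta/\alpha)$. Otherwise $\ell(1)>\ell(\eta/\alpha)\ge0$. In case (B), Step 4 applies as it stands. In case (A), the new constraint at $z$ reads $\ell(1)\ge\alpha\ell(\eta/\alpha)$. It is slack, so Step 4 applies again. This proves the claim, which passes to convex combinations.

On $X\cup Z$, the value of $T_aJ$ is $-\alpha\ell(1)$ for the free action and $-\alpha\ell(\eta/\alpha)$ for each costly action. At any temperature, a costly action is therefore taken with probability at least $1-1/m$. The process never leaves $X\cup Z$, where $J^*=0$. The loss from $\nu$ is thus at least $(1-1/m)(\alpha-\eta)H^2$. Take $\eta$ small. ■

*Proof of Proposition 3:* For $J\in R$ let $E=J^*-J\ge0$. The number $\sigma=E_2-(E_1+E_3)/2$ does not depend on $J$, and $|\sigma|=2\varepsilon>0$. In particular $\max E>0$. If a constraint at state $i$ is tight, then $T_aJ^*\ge J^*$ gives
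$$E_i\le\alpha\max E. \tag{9}$$

Suppose $\sigma<0$. Take the largest feasible $J$ with $E_1=E_3$. Some constraint is tight, and by (9) it belongs to state 2. Let $\bar y\in[1,3]$ be the mean next state under its action. For affine $J$, this constraint reads $(1-\alpha)J(\xi)\le g_a(2)$, where $\xi=2+\alpha H(2-\bar y)$. Since $\alpha H<1$, we have $1<\xi<3$. So $J$ solves the ALP for any positive distribution with mean $\xi$, and $\operatorname{sp}(E)=2\varepsilon$.

Suppose $\sigma>0$. Take a solution for some $c>0$, and assume by symmetry that $E_3\ge E_1$. Then $E_2>\frac12\max E$, so no constraint at state 2 is tight. Adding a positive multiple of $(0,\frac12,1)$ to $J$ preserves the constraints at state 1. By optimality, some constraint at state 3 must be tight. Then (9) gives $\max E=E_2$ and $E_3\le\alpha E_2$. Hence $(2-\alpha)E_2\le E_1+4\varepsilon$, and
$$\operatorname{sp}(E)=E_2-E_1\le\frac{4\varepsilon}{2-\alpha}.$$
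Lemma 1 completes both cases. ■

*Proof of Theorem 4:* (a) For an aggregation, $R$ is closed under pointwise maxima, because $T$ is monotone. A solution for $c>0$ is therefore the greatest element of $R$, as shown in [3]. It must be the solution found in Proposition 1.

(b) Let $S'$ contain one state for each distinct feature vector, and let $V'$ be the restriction of $V$ to $S'$. Since $V$ is not an aggregation, $V'\ne\mathbb R^{S'}$. Call a state of $S'$ a vertex if its feature vector is a vertex of the convex hull of the feature vectors.

Some vertex has its indicator outside $V'$. Otherwise, the sum of the indicators of the vertices would belong to $V'$. Being equal to one at all vertices, it would equal one throughout $S'$. Every state of $S'$ would then be a vertex, giving $V'=\mathbb R^{S'}$.

Apply Lemma 3 in $V'$ to such a vertex, and replace $f$ by $\mathbf 1-f$ if $\tau>1/2$. We obtain $f\in V$ with $0\le f\le1$, and distributions $\nu,p,\zeta$ supported on its levels $0,\theta,1$. They satisfy (5), now with $0<\theta\le1/2$.

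Write $M_s=(1-s)\nu+s\zeta$. Fix $0<\eta\le\theta$, and define $s\in[0,1]$ by $\theta=\alpha s+(1-\alpha)\eta$. Consider the following MDP.

- States in the support of $p$ move to $M_s$ at cost $-1$.
- All other states can move to $\nu$ at no cost.
- States in the support of $\zeta$ can also move to $\zeta$ at cost $A=H/(4\eta)$.

Then $J^*$ is $-1$ on the support of $p$ and $0$ elsewhere, and $\varepsilon=1/2$ as before. Averaging the constraints under $p$ gives $M_\theta^TJ\le-1+\alpha M_s^TJ$, that is,
$$M_\eta^TJ\le-H\qquad\text{for all }J\in R. \tag{10}$$
The function $J_1=-(H/\eta)f$ is feasible. Its constraints on the support of $p$ are tight, and the others follow from $J_1\le0$, $\nu^TJ_1=0$ and the constancy of $J_1$ on the support of $\zeta$.

Let $c$ be proportional to $\tilde c=\nu+\frac{\eta}{2n}\mathbf 1$, and let $J\in\operatorname{Sol}(c)$. Since $J\le J^*\le0$,
$$\nu^TJ\ge\tilde c^TJ\ge\tilde c^TJ_1\ge-H/2 .$$
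With (10), this gives $\zeta^TJ-\nu^TJ\le-H/(2\eta)$. As $A<\alpha H/(2\eta)$, the greedy policy takes the costly action throughout the support of $\zeta$. Its loss there is $H^2/(4\eta)$, which is unbounded as $\eta\to0$. ■

## VI. Proofs of the results in Sections III-C and III-D

*Proof of Theorem 5:* (a) Suppose $J$ is a convex combination of $k\ge N$ basic solutions, with repetitions allowed. Keep the $N$ largest weights and renormalize, obtaining $\tilde J$. The retained weights sum to at least $N/k$. So every affine map $G$ that is nonnegative on $R$ satisfies
$$G(\tilde J)\le\frac kN\,G(J). \tag{11}$$

Let $J'=\underline J+t\mathbf 1$, where $\underline J$ is as in (4) and $t\ge0$ is as large as feasibility allows. By Lemma 2 there are $c>0$ and $J\in F:=\operatorname{Sol}(c)$ with $J\ge J'$. The face $F$ is bounded, since $c>0$ and its elements lie below $J^*$. It lies in a hyperplane of $V$, and its vertices are basic solutions.

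Suppose first that $J\ne J'$. Put $J''=J'+\big(c^T(J-J')\big)\mathbf 1$. This point lies in the same hyperplane, and it is infeasible by the choice of $t$. Let $J^\circ$ be the last point of $F$ on the segment from $J$ to $J''$. Then $J^\circ\ge\underline J$. Also $J^\circ$ is not interior to $F$ within the hyperplane, so it lies in a face of $F$ of dimension at most $d-2$. By Carathéodory's theorem, it is a convex combination of $d-1$ basic solutions. Applying (11) to $J^\circ$, with $G(J)=J^*-J$, gives
$$0\le J^*-\tilde J\le\frac{d-1}N\,2\varepsilon H\mathbf 1 .$$
Lemma 1 now yields (3).

Suppose instead that $J=J'$. Then $J$ is a convex combination of $d$ basic solutions. Take $G(J)=T_{u^*}J-J$, with $u^*$ optimal. By (4),
$$G(J')\le G(\underline J)=(I-\alpha P_{u^*})(J^*-\underline J)\le2\varepsilon H(1-\alpha^2)\mathbf 1\le4\varepsilon\mathbf 1 .$$
By (11) and the second part of Lemma 1, policies greedy for $\tilde J$ lose at most $4\varepsilon Hd/N$. This is at most (3), because $\alpha H\ge4$ and $d\le2(d-1)$.

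(b) Let $k=d-1$ and $S=\{x_1,\dots,x_k,y,z\}$. Let $V$ consist of the functions with $J(y)=\frac1k\sum_iJ(x_i)$. State $z$ is absorbing and free. State $y$ moves to a uniformly chosen $x_i$ at cost $-1$. Each $x_i$ can move to $z$ at no cost, or stay in place at cost $A=(1-\gamma)\alpha kH/N$.

Here $J^*=-\mathbf 1_y$ and $\varepsilon=1/2$. The constraints for staying are redundant, and the others are
$$J(z)\le0,\qquad J(x_i)\le\alpha J(z),\qquad\sum_iJ(x_i)\le-kH .$$
Every feasible point lies below a point of the feasible simplex
$$F=\Big\{J\in V:\ J(z)=0,\ \ J(x_i)\le0\text{ for all }i,\ \ \sum_iJ(x_i)=-kH\Big\}.$$
Every basic solution is therefore a vertex of $F$, equal to $-kH$ at one $x_i$ and to zero at the others. A convex combination of at most $N$ of them has $J(z)=0$, and $J(x_i)\le-kH/N$ for some $i$. Every greedy policy stays at that $x_i$ and loses $AH$, which is $1-\gamma$ times (3).

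For $N=1$ we may assume $\gamma\le1/k$. Add an initial state with the same features as $y$. Let it move to $z$ at no cost, or to any chosen $x_i$ at cost $A$. We still have $\varepsilon=1/2$. The new constraints hold throughout $F$, because $A\ge(\alpha k-1)H$, so every basic solution is still a vertex of $F$. From the new state, the greedy policy moves to the $x_i$ with value $-kH$ and stays there, losing $AH$. ■

*Proof of Theorem 6:* (a) With one cell, Lemma 1 bounds the loss by $\alpha H\operatorname{sp}(J^*)$. Dividing the range of $J^*$ into $k$ equal intervals gives $\varepsilon\le\operatorname{sp}(J^*)/(2k)$. Theorem 4(a) then bounds the loss by $\alpha H^2\operatorname{sp}(J^*)/k$. Use the better of the two partitions.

(b) Choose numbers $h_1>\dots>h_{k+1}$ with
$$h_1-h_2=H+k-2,\qquad h_2-h_3=H,\qquad h_i-h_{i+1}=1\quad(3\le i\le k).$$
The *moves* are $i\to j$ for all $j<i$, together with $1\to2$. The move $i\to j$ costs $h_i-\alpha h_j$. Each state $i$ can also stay in place at cost $(1-\alpha)h_i+A$, where $A=\frac45\alpha H$. Then $J^*=h$ and
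$$\operatorname{sp}(J^*)=2(H+k-2)\le4\max\{H,k\},$$
so $B\le4\alpha H^2$.

Fix a partition into at most $k$ cells. Let $J$ be the solution for a cost vector $c>0$, and put $E=h-J\ge0$. It suffices to find a state $i$ with
$$E_i-E_j\ge H\quad\text{for every move }i\to j. \tag{12}$$
Indeed, staying is then the unique greedy action at $i$, and the loss is at least $AH\ge B/5$.

The constraint of the move $i\to j$ is $E_i\ge\alpha E_j$. The constraints for staying are slack. For a cell $C$, let $\omega(C)=\max_Ch-\min_Ch$. We use two observations.

First, if $i<j$ are the first and last states of $C$, then $E_i-\omega(C)=E_j\ge\alpha E_i$. Hence
$$E_i\ge H\omega(C). \tag{13}$$
Second, each cell contains a state with a tight move constraint, since otherwise $J$ could be raised on that cell. Hence
$$E_l\le\alpha\max E+\omega(C)\qquad\text{for all }l\in C. \tag{14}$$

Let $i$ be the first state whose cell $C$ is not a singleton. We check (12) in each case.

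- If $i\ge3$, the tight constraints at the earlier singletons give $E_1=\alpha E_2$ and $E_2=\alpha E_1$, and then $E_j=0$ for all $j<i$. By (13), $E_i\ge H$.
- If $i=2$, then $E_1=\alpha E_2$, and (13) gives $E_2\ge H^2$. So $E_2-E_1\ge H$.
- If $i=1$ and $2\in C$, then $E_1-E_2=h_1-h_2\ge H$.
- If $i=1$ and $2\notin C$, put $\omega_0=H+k-2$. Every other cell has width at most $\omega_0$, while $\omega(C)\ge\omega_0+H$. By (13), $(1-\alpha)\max E\ge\omega_0+H$. Then (14) gives $E_l\le\max E-H$ outside $C$. The maximum is therefore attained in $C$, at state 1, and $E_1-E_2\ge H$. ■

## VII. Conclusions

For discount factors above one half, the bound $2\varepsilon/(1-\alpha)^2$ of de Farias and Weber can be improved by the factor $\alpha$ and no further, on each proper architecture separately. Among architectures containing the constants, their guarantee for arbitrary positive cost vectors holds only for state aggregation. A better guarantee for greedy policies must therefore restrict the MDP, measure the approximation error differently, or go beyond maximizing a nonnegative cost vector over the Bellman inequalities.

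Our MDPs may jump between distant states. We have not determined the constant of an architecture when transitions must follow a prescribed graph, as in a queueing network, or when errors are weighted by a prescribed nonconstant Lyapunov function.
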